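# Consensus on undirected networks with independent sampling clocks: the exact sampling margin for PD agents with real poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus when every agent knows its own state continuously and exchanges samples according to its own non-periodic clock. The agents are identical, the graph is fixed, connected and undirected, and there are no transmission delays. Each agent's sampling intervals have an arbitrarily small positive lower bound.

For double integrators with a PD protocol and $k_d^2\ge4k_p$, we determine the exact bound on the sampling intervals below which consensus holds for all graphs and all clocks. It equals the critical period of two agents sharing one periodic clock, and it is attained on every bipartite graph. For arbitrary positive gains we give a topology-independent bound that is asymptotically exact as $k_d^2/k_p\to0$.

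Finally, if the weighted adjacency matrix is positive semidefinite, the sampling intervals need no upper bound. This holds for all positive PD gains, and for stable negative imaginary agents of any order with unit static gain. No other undirected weights have this property.

## I. Introduction

Robots in a network usually measure their own motion much more often than they hear from their neighbors. Zareh, Dimarogonas, Franceschelli, Johansson and Seatzu [1], [2] modeled this with a sampled version of the PD protocol of [3]. In [1] they derived sufficient LMI conditions involving only a bound $\bar\tau$ on the sampling intervals and a bound $\bar\lambda$ on the second largest eigenvalue of the weighted adjacency matrix. They asked for an analytic description of the admissible $\bar\lambda$.

The irregular sampling in [1] is motivated by the computational load of individual controllers. In the model, however, all agents sample at the same irregular instants. This is what allows the network to be split into scalar modes. With independent clocks the sampling no longer commutes with the weight matrix, and the modes are coupled.

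For a common periodic clock, necessary and sufficient conditions for related second-order protocols are given in [4], [5]. Non-periodic sampling is treated in [6], [7], and [7] leaves the asynchronous case for future work. Asynchronous first-order agreement is well understood through convexity arguments [8], [9]. These do not apply to the PD loop, whose step response overshoots for all gains. For asynchronous agents of higher order, sufficient conditions are available in [10], [11], and integral quadratic constraints for asynchronous links in [12]. To our knowledge, no exact sampling bound was known for second-order agents with independent non-periodic clocks.

In this paper we prove three results, under the assumptions listed in the abstract.

- **Independent clocks do not reduce the margin when $k_d^2\ge4k_p$** (Theorem 7). Let $p_1\ge p_2>0$ be the roots of $p^2-k_dp+k_p$. Consensus holds for all graphs and all clocks if and only if $\bar\tau<\tau_*$, where
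$$p_2e^{p_1\tau_*}-p_1e^{p_2\tau_*}=p_1-p_2 .\tag{1}$$
For a double root $p$, the equation is $(p\tau_*-1)e^{p\tau_*}=1$. For these gains this answers the question of [1]: $\bar\lambda$ plays no role.
- **For all positive gains there is a topology-independent margin** (Theorem 8). It is asymptotic to the periodic margin as $k_d^2/k_p\to0$.
- **Positive semidefinite weights need no margin** (Theorem 6). It is enough that each agent samples infinitely often. Any undirected network can obtain such weights by a local change.

We do not determine the exact margin for $k_d^2<4k_p$.

The proofs rest on an energy function that drops by exactly the squared size of each update, whichever agents make it. Such a decrease is classical for Gauss–Seidel iterations with symmetric matrices [9]. We combine it with the storage function of negative imaginary systems [13]; see [14] for the zero-order-hold discretization of that class. Reducing a network to a test on one subsystem is standard in dissipativity theory [15], and arguing over a whole sampling interval is the looped-functional idea [16]. The induction in Lemma 3 follows arguments for unrestricted products of projections [17]. The main new step is Lemma 5, an inequality for one agent and one interval that holds up to the critical period.

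The paper is organized as follows. Section II fixes notation and Section III states the problem. Section IV contains the results and their proofs. Section V gives examples, and Section VI lists open problems.

## II. Notation and Preliminaries

The topology is a connected undirected graph on $n\ge2$ nodes with weights $c_{ij}=c_{ji}\ge0$. Self loops are allowed. Put
$$\deg_i=\sum_jc_{ij},\qquad W_{ij}=c_{ij}/\deg_i,\qquad L=I-W.$$
For vectors indexed by the agents we use $\langle x,y\rangle=\sum_i\deg_i x_i^Ty_i$ and its norm $\|\cdot\|$. The matrices $W,L$ act on the agent index. Agent matrices act on each component, so they commute with $W$. The following facts are standard.

**Lemma 1.** *$W$ is self-adjoint, its spectrum lies in $[-1,1]$, and $\ker L$ consists of the constant vectors. Every proper principal submatrix of $L$ is invertible. If the graph is bipartite, then $-1$ is an eigenvalue of $W$.*

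For $d>0$, let $\phi$ solve $\ddot\phi+d\dot\phi+\phi=0$ with $\phi(0)=0$, $\dot\phi(0)=1$. Define
$$b=\dot\phi,\qquad a=b+d\phi,\qquad q=e^{-dh},\qquad J=\int_0^he^{dt}\phi(t)\,dt,$$
all regarded as functions of $h$. Differentiation shows that
$$\dot a=-\phi,\qquad ab+\phi^2=q,\qquad b=q(1-J).\tag{2}$$

Signals are right-continuous. The letter $K$ denotes constants that may depend on the graph, the agents and the bounds on the sampling intervals, but not on the state or the initial time.

## III. Problem Statement

Consider identical agents
$$\dot\xi_i=A\xi_i+Bu_i,\qquad s_i=C\xi_i .\tag{3}$$
We assume that $A$ is Hurwitz and that, with $H=-A^{-1}B$,
$$CH=I,\qquad PH=C^T,\qquad PA+A^TP\preceq0\quad\text{for some }P\succ0 .\tag{4}$$
This is the state-space form of the negative imaginary property [13], with unit static gain. It covers, for example, damped mechanical structures with collocated force inputs and position outputs, suitably normalized.

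The PD agent of [1] is
$$\dot x_i=v_i,\qquad \dot v_i=k_p(u_i-s_i),\qquad s_i=x_i+(k_d/k_p)v_i,\tag{5}$$
with $k_p,k_d>0$. We measure time in units of $1/\sqrt{k_p}$, so that $k_p=1$ and $k_d$ becomes $d=k_d/\sqrt{k_p}$. This agent satisfies (4) with $\xi_i^TP\xi_i=s_i^2+v_i^2$.

Agent $i$ has an infinite sequence of sampling instants $0\le t^i_0<t^i_1<\cdots$. Throughout, $t^i_{k+1}-t^i_k\ge\underline\tau$ for some $\underline\tau>0$. No relation between different clocks is assumed. The clocks are *$\bar\tau$-bounded* if $t_0^i\le\bar\tau$ and $t^i_{k+1}-t^i_k\le\bar\tau$ for all $i,k$.

We consider two forms of communication, with arbitrary initial held values.

- *Broadcast:* $u=W\hat s$, where $\hat s_j(t)=s_j(t^j_k)$ on $[t^j_k,t^j_{k+1})$.
- *Polling:* $u_i(t)=(Ws)_i(t^i_k)$ on $[t^i_k,t^i_{k+1})$.

For PD agents with a common clock, both reduce to the protocol of [1].

*Consensus* means that, in both forms and from every initial state, there is a $c$ such that $\xi_i(t)\to Hc$ for all $i$. For PD agents this says $x_i\to c$ and $v_i\to0$.

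For PD agents, let $\tau_{\rm as}$ be the supremum of the $\bar\tau$ such that consensus holds on every connected graph for all $\bar\tau$-bounded clocks. Let $\tau_{\rm per}$ be the infimum of the common periods at which consensus fails for two agents joined by an edge. Clearly $\tau_{\rm as}\le\tau_{\rm per}$.

With a common interval $h$, the coordinates $(s,v)$ along an eigenvector of $W$ with eigenvalue $\lambda$ are multiplied by
$$M=\begin{bmatrix}\lambda+(1-\lambda)b&\phi\\-(1-\lambda)\phi&a\end{bmatrix}.$$
By (2),
$$\det M=\lambda a+(1-\lambda)q,\qquad\text{and}\qquad \det(I+M)=2q(2-J)\ \text{ if }\lambda=-1.\tag{6}$$

The lower bound $\underline\tau$, which [1] does not impose, cannot simply be dropped. For $\lambda=1$ the velocity is multiplied by $a(h_k)=1-O(h_k^2)$ at each step. Small intervals with $\sum h_k=\infty$ and $\sum h_k^2<\infty$ therefore leave a nonzero limiting velocity.

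## IV. Convergence properties

We first reduce consensus to a bound on the squared updates, and prove the inequality needed for a single agent. We then establish the bound in three settings.

### A. Stability analysis

Consider the polling form. Put $\tilde\xi=\xi-Hu$ and $X=(\tilde\xi,Lu)$. Between sampling instants, $\dot{\tilde\xi}=A\tilde\xi$. At a sampling instant, $u$ jumps by a vector $\delta$ and $\tilde\xi$ jumps by $-H\delta$. In terms of the values before the jump,
$$\delta_i=(WC\tilde\xi-Lu)_i\ \text{ if agent $i$ samples},\qquad \delta_i=0\ \text{ otherwise}.\tag{7}$$

**Lemma 2.** *The function*
$$V=\langle\tilde\xi,WP\tilde\xi\rangle+\langle u,Lu\rangle$$
*jumps by $-\|\delta\|^2$ at every sampling instant. Between these instants, $\dot V=\langle\tilde\xi,W(PA+A^TP)\tilde\xi\rangle$.*

*Proof:* The derivative is immediate. Since $H^TP=C$ and $H^TPH=I$, the jump is
$$-2\langle\delta,WC\tilde\xi-Lu\rangle+\langle\delta,(W+L)\delta\rangle,$$
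which equals $-\|\delta\|^2$ by (7). $\square$

**Lemma 3.** *Suppose that, for given clocks, the polling form satisfies*
$$\sum_{t>t_0}\|\delta(t)\|^2\le K\|X(t_0)\|^2\tag{8}$$
*for every $t_0$ and every state at $t_0$. Then consensus holds in both forms. If the clocks are $\bar\tau$-bounded, the convergence is exponential.*

*Proof:* Divide time into rounds. Let $T_0=t_0$, and let $T_{j+1}$ be the first instant such that every agent has sampled in $(T_j,T_{j+1}]$. Then $T_{j+2}\ge T_j+\underline\tau$. Let $\varepsilon_j$ be the supremum of $\|\tilde\xi\|$ on $[T_j,T_{j+1}]$ plus the largest $\|\delta\|$ in $(T_j,T_{j+1}]$.

The matrix $A$ is Hurwitz, and the number of samples per unit time is bounded. By Cauchy–Schwarz, for some $\eta>0$,
$$\|\tilde\xi(t)\|^2\le Ke^{-\eta(t-t_0)}\|\tilde\xi(t_0)\|^2+K\sum_{t_0<t'\le t}e^{-\eta(t-t')}\|\delta(t')\|^2 .$$
Summing over rounds and using (8) gives $\sum_j\varepsilon_j^2\le K\|X(t_0)\|^2$. Also, by (7), $|(Lu)_i|\le K\varepsilon_j$ whenever agent $i$ samples in round $j$.

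We claim that $\|u(t')-u(t)\|\le K\varepsilon_j$ if $(t,t']$ lies in round $j$ and the set $\mathcal S$ of agents sampling in it is proper. We use induction on $|\mathcal S|$, the empty case being trivial.

Let $t_1$ be the first instant after $t$ by which all of $\mathcal S$ have sampled. Fewer agents sample in $(t,t_1)$, so $u$ stays within $K\varepsilon_j$ of $u(t)$ on $[t,t_1]$. Hence $|(Lu(t))_i|\le K\varepsilon_j$ for all $i\in\mathcal S$. Arguing backwards from $t'$ gives the same bound at $t'$. The vector $u(t')-u(t)$ is supported on $\mathcal S$, and $L_{\mathcal{SS}}$ is invertible. This proves the claim.

The claim applies up to the last instant of the round. Therefore $\|u-u(T_j)\|$ and $\|Lu\|$ are at most $K\varepsilon_j$ throughout round $j$. Put $E_j=\sum_{l\ge j}\sup_{[T_l,T_{l+1}]}\|X\|^2$. Starting the argument at $T_j$ gives
$$E_j\le K\|X(T_j)\|^2\le K(E_j-E_{j+1}).$$
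Thus $E_j$ decays geometrically, and so does $\varepsilon_j$. It follows that $u$ converges to a constant vector and $\tilde\xi\to0$. The transition maps of $(\xi,u)$ are bounded uniformly in the initial time. For $\bar\tau$-bounded clocks each round lasts at most $\bar\tau$, so the convergence is exponential.

For the broadcast form, let $\dot\xi'=A\xi'+B\hat s$ with $\xi'(0)=0$. Then $\xi=W\xi'+e^{At}\xi(0)$. Hence $(\xi',\hat s)$ obeys the polling form, with an error $Ce^{At}\xi_i(0)$ added to each sample of agent $i$. These errors decay exponentially and are summable. Superposition and dominated convergence give the same conclusions for $\xi'$, and hence for $\xi$. $\square$

We now consider PD agents with $d\ge2$. Then $\phi>0$ on $(0,\infty)$ and $J$ increases to infinity. Let $\tau_*$ be the solution of $J(\tau_*)=2$; evaluating the integral gives (1). Define the following functions of $h$:
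$$\sigma=\frac{q+b}{2\phi},\qquad \kappa=\frac{q-b}{2\phi},\qquad \mu=\frac{1+a-b-q}{2\phi},\qquad w=\frac{1-a-b+q}{2\phi}.$$
We also use the constants
$$\Theta=\mu(\tau_*),\qquad r=\Theta/d,\qquad\omega=r-1,$$
and the functions
$$\epsilon=\frac hd,\qquad \varpi=\Theta-\mu,\qquad\chi=\frac{2w}h-1,\qquad\Upsilon=\frac w\Theta-\chi .$$

**Lemma 4.** *Let $d\ge2$ and $0<h\le\tau_*$. Then $\kappa>0$ and $\sigma\ge0$, with $\sigma>0$ for $h<\tau_*$. Moreover:*

- (a) $\sigma w+\kappa\mu=\frac12$ *and* $w=2\kappa+\mu-d$;
- (b) $0\le1-d/\mu\le\chi\le\mu/d-1$;
- (c) $\epsilon\le0.64$ *and* $0\le\omega\le0.16$;
- (d) $0\le\varpi\le\sigma$;
- (e) $\kappa\le h/4$ *and* $0\le\Upsilon\le2\kappa/d$.

*Proof:* The signs follow from $q+b=q(2-J)$ and $q-b=qJ$. Part (a) follows from (2) and $a-b=d\phi$.

(b) For $z\ge0$ let
$$f(z)=\frac{\sinh(h\sqrt z)}{\sqrt z}=h\prod_{j\ge1}\Big(1+\frac{h^2z}{\pi^2j^2}\Big).$$
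This function is increasing, convex and log-concave, and $(\log f)'\le h^2/6$. Put $z_0=d^2/4-1$ and $F=f(z_0+1)/f(z_0)$. From $\phi=e^{-dh/2}f(z_0)$ and $a+b=2e^{-dh/2}\cosh(h\sqrt{z_0})$ we obtain
$$\frac\mu d=\frac{1+F}2,\qquad 1+\chi=\frac1{f(z_0)}\int_{z_0}^{z_0+1}f(z)\,dz .$$
Convexity gives $1+\chi\le(1+F)/2$. Log-concavity and Jensen's inequality give
$$1+\chi\ge\sqrt F\ge\frac{2F}{1+F}=2-\frac d\mu .$$

(c) Since $e^{dt}\phi(t)\ge te^t$, we have $J(h)\ge1+(h-1)e^h$. Hence $\tau_*<1.28$. Then $1\le F\le e^{1.28^2/6}<1.32$, and both bounds follow.

(d) Differentiation gives
$$\dot\mu=\frac{qa-b}{2\phi^2}=\frac q{2\phi^2}\int_0^h(e^{dt}-1)\phi\,dt\ge0,\qquad \dot\mu+\dot\sigma=-\frac\sigma\phi\le0 .$$
Since $\sigma(\tau_*)=0$, it follows that $\mu\le\Theta\le\mu+\sigma$.

(e) By (a) and (b),
$$2\kappa\le\frac{h\mu}{2d}-(\mu-d)\le\frac h2,\qquad \Upsilon\le\frac w\mu-1+\frac d\mu=\frac{2\kappa}\mu\le\frac{2\kappa}d .$$
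For the lower bound put $\Lambda=q-b=2\kappa\phi$. By (a), $2d\kappa\le1$, so $\dot\Lambda=\phi-d\Lambda\ge0$. Hence
$$2\phi(\mu-d)=1-a-\Lambda=d\int_0^h\Lambda\le dh\Lambda,$$
that is, $\mu-d\le dh\kappa$. Also $\omega d=\Theta-d\le w(\tau_*)\le r\tau_*/2<1$. Therefore
$$\Theta\Upsilon=w-\Theta\chi\ge2\kappa-\omega(\mu-d)\ge\kappa(2-\omega dh)\ge0 .\qquad\square$$

The next lemma concerns one agent between two of its own samples. The rest of the network, with all its clocks, enters only through an arbitrary function $y$.

**Lemma 5.** *Let $d\ge2$ and $0<h<\tau_*$. Let $v$ solve $\ddot v+d\dot v+v=0$ on $[0,h]$, and let $y$ be any Lipschitz function. Put $\alpha=\dot v$ and $\psi=v-y$, and define*
$$\dot R=-2(y+d\dot y),\quad R(0)=\alpha(0),\qquad\delta=R(h)-\alpha(h),\qquad S=R^2+6r\Big(y+\frac R{2\Theta}\Big)^2 .$$
*Then*
$$\delta^2+\int_0^h(4d\dot\psi^2-2d\alpha^2)\,dt\ \ge\ S(h)-S(0)+c(h)\,\delta^2,\tag{9}$$
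*where $c$ is a positive continuous function on $(0,\tau_*)$ that depends only on $d$.*

*Proof:* We bound the difference by a quadratic form in five variables and show that this form is positive definite.

*Step 1: the quadratic form.* Put $\beta=\alpha(h)$, $D=\alpha(0)-\beta$ and $v_\pm=v(h)\pm v(0)$. The differential equation gives $\beta=\sigma v_--\kappa v_+$ and $D=\mu v_-+wv_+$. By Lemma 4(a),
$$v_-=2(w\beta+\kappa D),\qquad v_+=2(\sigma D-\mu\beta).\tag{10}$$
Define also
$$\nu=\psi(h)-\psi(0),\qquad g=\frac1h\int_0^h\psi-\frac{\psi(0)+\psi(h)}2,$$
$$Z=\int_0^h(y+d\dot y),\qquad m=Z-\Theta(v_--\nu).$$
Then $R(h)=\beta+D-2Z$ and $\delta=D-2Z$. Moreover,
$$2d\int_0^h\alpha^2=\alpha(0)^2-\beta^2-v_+v_-,\qquad\int_0^h\dot\psi^2\ge\frac{\nu^2+12g^2}h .$$
The first relation is the energy balance of the oscillator. The second is Bessel's inequality for the functions $1$ and $h/2-t$.

The increment of $y+R/(2\Theta)$ over $[0,h]$ is $-m/\Theta$. Let $\Sigma$ be the sum of its two endpoint values. The left side of (9) minus $S(h)-S(0)$ is then at least
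$$\Phi=2\beta(2Z-D)+v_+v_-+\frac{4d}h(\nu^2+12g^2)+\frac6d\,m\Sigma .$$
By (10) and Lemma 4(a),
$$2\beta(2Z-D)+v_+v_-=4w(\Theta+\varpi)\beta^2+8\kappa\varpi\beta D+4\sigma\kappa D^2-4\Theta\beta\nu+4\beta m .$$
To compute $\Sigma$, note that $D=\int_0^h(v+d\alpha)$. Thus
$$D-Z=\frac h2\big(\psi(0)+\psi(h)\big)+hg+d\nu,\qquad \Sigma=v_+-\psi(0)-\psi(h)+\frac{\beta+D-Z}\Theta .$$
Eliminating $\psi(0)+\psi(h)$ and $Z$, and writing $\Gamma=2/h-1/\Theta$, we get
$$\Sigma=\Big(\frac1\Theta+2\varpi+2\Theta\chi-2w\Big)\beta+2(\sigma\Upsilon+\Gamma\kappa\varpi)D+\Gamma m+\Big(1-\frac{2\omega d}h\Big)\nu+2g .$$
So $\Phi$ is a quadratic form in $(\beta,m,D,\nu,g)$, and $\delta$ is a linear form in the same variables. All coefficients are continuous in $h$. It suffices to prove that $\Phi$ is positive definite.

*Step 2: scaling.* Put
$$\hat\beta=\sqrt{hd}\,\beta,\qquad\hat m=\frac m{\sqrt{hd}},\qquad\hat D=2\sqrt{\sigma\kappa}\,D,\qquad(\hat\nu,\hat g)=\sqrt{d/h}\,(\nu,g),$$
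$$\rho=\frac\varpi d,\qquad\gamma=1-\frac\epsilon{2r},\qquad\theta_1=\frac\Upsilon2\sqrt{\frac{h\sigma}{d\kappa}},\qquad\theta_2=\varpi\sqrt{\frac\kappa{\sigma hd}} .$$
Since $h\Gamma=2\gamma$ and $2w=h(1+\chi)$,
$$\begin{aligned}\Phi={}&2(1+\chi)(r+\rho)\hat\beta^2+\Big(4+\frac6{rd^2}-6\epsilon+12\rho+12r\gamma\chi\Big)\hat\beta\hat m+12\gamma\hat m^2\\&+\hat D^2+4\hat D\big[3\theta_1\hat m+\theta_2(\hat\beta+3\gamma\hat m)\big]\\&+4\hat\nu^2-\hat\nu\big[4r\hat\beta-6(\epsilon-2\omega)\hat m\big]\\&+48\hat g^2+12\epsilon\,\hat g\hat m .\end{aligned}\tag{11}$$
Lemma 4(a) implies $(\sigma w)(\kappa\mu)\le1/16$. With the other parts of Lemma 4, this gives
$$\theta_1^2\le\frac{h\sigma\kappa}{d^3}\le\frac{2w\sigma\kappa}{d^3}\le\frac1{8d^4}\le\frac1{128},\qquad\theta_2^2\le\frac\rho4,\qquad\chi+\rho\le\omega .$$

*Step 3: positivity.* Minimize the last three lines of (11) over $\hat D$, $\hat\nu$ and $\hat g$. Their minima are at least, respectively,
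$$-\tfrac9{16}\hat m^2-2\rho(\hat\beta+3\gamma\hat m)^2,\qquad-\big(r\hat\beta-\tfrac32(\epsilon-2\omega)\hat m\big)^2,\qquad-\tfrac34\epsilon^2\hat m^2 .$$
The terms containing $\chi$ in the first line satisfy
$$2\chi(r+\rho)\hat\beta^2+12r\gamma\chi\hat\beta\hat m\ge-18r\chi\gamma^2\hat m^2 .$$
Adding these bounds and using $r\chi+\rho\le r\omega$, we obtain
$$\Phi\ge(1-\omega^2)\hat\beta^2+c_1\hat\beta\hat m+c_2\hat m^2,\tag{12}$$
where
$$c_1=4+\frac6{rd^2}-3\epsilon+3\omega\epsilon+\frac{6\rho\epsilon}r-6r\omega,$$
$$c_2=12\gamma-18r\omega\gamma^2-\tfrac9{16}-\tfrac34\epsilon^2-\tfrac94(\epsilon-2\omega)^2 .$$
By Lemma 4(c),
$$0<4-3\epsilon-6r\omega\le c_1\le5.5-3\epsilon+\omega(9\epsilon-6)\le5.5-3\epsilon .$$
Also $4(1-\omega^2)\ge3.89$. Hence
$$\frac{c_1^2}{4(1-\omega^2)}\le7.78-8.48\epsilon+2.32\epsilon^2 .$$
For $c_2$, use $18r\omega\le3.35$ and $(\epsilon-2\omega)^2\le\epsilon^2+4\omega^2$. The function $12\gamma-3.35\gamma^2$ is increasing on $[0,1]$, and $\gamma\ge1-\epsilon/2$. Therefore
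$$c_2\ge12\gamma-3.35\gamma^2-0.8-3\epsilon^2\ge7.85-2.65\epsilon-3.84\epsilon^2 .$$
The difference of the last two bounds is $0.07+5.83\epsilon-6.16\epsilon^2$, which is positive on $[0,0.64]$.

So the right side of (12) is positive unless $\hat\beta=\hat m=0$. In that case (11) reduces to $\hat D^2+4\hat\nu^2+48\hat g^2$. Thus $\Phi$ is positive definite. $\square$

### B. Consensus among agents

**Theorem 6.** *For a connected undirected graph, the following are equivalent.*

1. *$W$ has no negative eigenvalue.*
2. *All networks of identical agents (3), with $A$ Hurwitz and (4) satisfied, reach consensus for all clocks of Section III. The sampling intervals may be unbounded.*
3. *PD agents reach consensus for all positive gains and all common periodic clocks.*

*When these hold, the convergence in 2 is exponential for $\bar\tau$-bounded clocks, whatever the value of $\bar\tau$.*

*Proof:* Assume 1. Then $V\ge0$, and $\dot V\le0$ between samples. By Lemma 2,
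$$\sum_{t>t_0}\|\delta\|^2\le V(t_0)\le K\|X(t_0)\|^2 .$$
Lemma 3 gives 2 and the exponential convergence. Clearly 2 implies 3.

Finally, suppose that $W$ has an eigenvalue $\lambda<0$. Take $h=\pi$ and let $d\to0$. Then $a\to-1$ and $q\to1$, so (6) gives $\det M\to1-2\lambda>1$. This mode diverges for small $d$, and 3 fails. $\square$

For the remaining results, consider PD agents in the polling form, and put
$$\alpha=\dot v=u-s,\qquad R=-Ls,\qquad y=\tfrac12Lv,\qquad\psi=\tfrac12(I+W)v .$$
Then $v=\psi+y$ and $\dot R=-2(y+d\dot y)$. Between its own samples, agent $i$ satisfies $\ddot v_i+d\dot v_i+v_i=0$. When it samples, $\alpha_i$ is reset to $R_i$, and $\delta_i$ is the jump of $\alpha_i$.

The function of Lemma 2 is $V=\langle v,Wv\rangle+\langle\alpha,W\alpha\rangle+\langle u,Lu\rangle$. Hence
$$V(t_0)-V(T)=\sum_{t_0<t\le T}\|\delta\|^2+2d\int_{t_0}^T\langle\alpha,W\alpha\rangle\,dt.\tag{13}$$

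In both proofs below, fix $T>t_0+\bar\tau$ that is not a sampling instant, and let every agent take an extra sample at $T$. This leaves the earlier trajectory unchanged and preserves (13). After the extra sample $u=Ws$, so
$$V(T)=\langle v,Wv\rangle+\langle s,WLs\rangle .\tag{14}$$
The samples of each agent cut $(t_0,T]$ into intervals of length at most $\bar\tau$. Only the first may fail to start with a sample. The number of samples in $[t_0,t_0+\bar\tau]$ is bounded, so $\|X\|\le K\|X(t_0)\|$ there. All terms coming from first intervals are therefore bounded by $K\|X(t_0)\|^2$.

We can now prove the main result.

**Theorem 7.** *Consider PD agents with $k_d^2\ge4k_p$, and let $\tau_*$ be given by (1).*

1. *If $\bar\tau<\tau_*$, exponential consensus holds on every connected undirected graph, for all $\bar\tau$-bounded clocks.*
2. *On every connected bipartite graph, consensus fails for the common period $\tau_*$. For every larger common period, some solutions diverge exponentially.*

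*In particular, $\tau_{\rm as}=\tau_{\rm per}=\tau_*$.*

*Proof:* Since $0\preceq I+W\preceq2I$, we have $(I+W)^2\preceq2(I+W)$. Therefore
$$2d\langle\alpha,W\alpha\rangle\ge4d\|\dot\psi\|^2-2d\|\alpha\|^2 .$$
The right side is a sum over agents. Insert it in (13), and split each agent's integral at that agent's own samples.

Apply Lemma 5 to every interval except the first of each agent. Complete intervals have length in $[\underline\tau,\bar\tau]$, where $c(h)\ge c_0>0$. On the last interval use only $c(h)\ge0$. The values of $S$ telescope, and we obtain
$$c_0\sum_{t_0<t<T}\|\delta\|^2+V(T)+\sum_i\deg_iS_i(T)\le K\|X(t_0)\|^2 .\tag{15}$$

For $\lambda\in[-1,1]$ we have $\lambda\ge-(1-\lambda)^2/4$ and $\lambda(1-\lambda)\ge-(1-\lambda)^2/2$. Thus (14) gives
$$V(T)\ge-\|y\|^2-\tfrac12\|R\|^2 .$$
Since $\Theta\ge2$,
$$y_i^2\le2\Big(y_i+\frac{R_i}{2\Theta}\Big)^2+\frac{R_i^2}8,$$
so $S_i\ge y_i^2+R_i^2/2$. The terminal terms in (15) therefore have a nonnegative sum. Letting $T\to\infty$ gives (8), and Lemma 3 proves part 1.

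On a bipartite graph, take $\lambda=-1$ in (6). At $h=\tau_*$ we have $\det(I+M)=0$, so $M$ has the eigenvalue $-1$. For $h>\tau_*$ we have $\det(I+M)<0$, so $M$ has a real eigenvalue below $-1$. This proves part 2. $\square$

The two-agent graph has second eigenvalue $-1$, so it belongs to every uncertainty class considered in [1]. For $k_d^2\ge4k_p$, the exact consensus region in the $(\bar\lambda,\bar\tau)$ plane is thus the rectangle $-1\le\bar\lambda<1$, $0<\bar\tau<\tau_*$, even with independent clocks.

**Theorem 8.** *Consider PD agents with arbitrary positive gains, and let $d=k_d/\sqrt{k_p}$. Exponential consensus holds on every connected undirected graph, for all $\bar\tau$-bounded clocks, if*
$$\sqrt{k_p}\,\bar\tau\le\frac{4d}{(1+32d)^2}.$$
*As $d\to0$, both $\tau_{\rm as}$ and $\tau_{\rm per}$ equal $(4k_d/k_p)(1+O(d))$.*

*Proof:* Work in normalized time. Put $\vartheta=32d/(1+32d)$ and $e=R-\alpha$. The function
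$$U=\|v\|^2+(1-\vartheta)\langle x,Lx\rangle+\vartheta\langle s,Ls\rangle$$
is continuous across samples, and
$$\dot U=-2d(1-\vartheta)\langle v,Lv\rangle-2d\vartheta\|\alpha\|^2-2\langle e,v+\vartheta d\alpha\rangle .\tag{16}$$

Consider an interval $[0,h]$ of agent $i$ that starts with a sample, and drop the index $i$. Write $v'=(Wv)_i=\psi-y$. Then $e(0)=0$ and $\dot e=v'+d\dot v'$. Let bars denote averages over the interval, and define $Q\ge0$ by
$$Q^2=25d^2h\int_0^h\big(\alpha^2+(\dot v')^2\big)\,dt .$$
Since $h\le4d$, Cauchy–Schwarz gives
$$\sup_{[0,h)}|e-t\bar v'|\le Q,\qquad\int_0^h|v+\vartheta d\alpha-\bar v|\,dt\le Q .$$
As $\bar v\bar v'=\bar\psi^2-\bar y^2$, it follows that
$$\begin{aligned}-2\int_0^he\,(v+\vartheta d\alpha)\,dt&\le h^2(\bar y^2-\bar\psi^2)+4h(|\bar\psi|+|\bar y|)Q+2Q^2\\&\le(1+\vartheta)h\int_0^hy^2\,dt+\frac{10}\vartheta Q^2 .\end{aligned}$$

Sum over agents and intervals, using $\|y\|^2\le\frac12\langle v,Lv\rangle$ and $\|W\alpha\|\le\|\alpha\|$. Apart from the first intervals, the integral of the last term of (16) is at most
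$$\frac{(1+\vartheta)\bar\tau}2\int_{t_0}^T\langle v,Lv\rangle\,dt+\frac{500d^2\bar\tau}\vartheta\int_{t_0}^T\|\alpha\|^2dt .$$
The hypothesis implies $(1+\vartheta)\bar\tau\le4d(1-\vartheta)$ and $250d\bar\tau<\vartheta^2$. Hence
$$U(T)+\int_{t_0}^T\|\alpha\|^2dt\le K\|X(t_0)\|^2 .$$
By (14), $V(T)\ge-U(T)/\vartheta$. Now (13) gives (8), and Lemma 3 gives consensus.

For the upper bound, take $\lambda=-1$ and $h=O(d)$ in (6). Then
$$\det M=2q-a=1-2dh+h^2/2+O(d^4).$$
This exceeds $1$ for some $h=4d+O(d^3)$. Thus
$$\frac{4d}{(1+32d)^2}\le\tau_{\rm as}\le\tau_{\rm per}\le4d+O(d^3).\qquad\square$$

## V. Numerical examples

The table lists solutions of (1) for $k_p=1$. Below each value, consensus holds for any number of agents, any connected undirected graph and any independent clocks. The value cannot be improved on any tree, rectangular grid or even ring.

| $k_d$ | $2$ | $5/2$ | $10/3$ | $17/4$ |
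|---|---|---|---|---|
| $\tau_*$ | $1.278$ | $1.158$ | $1.008$ | $0.889$ |

The simulations of [1] use $k_p=k_d=1$. Theorem 7 does not cover these gains, and the bound of Theorem 8 is very conservative for them.

Theorem 6 applies after replacing $W$ by $(I+W)/2$. In the broadcast form, each agent then gives weight $1/2$ to its own last transmitted value. The eight-agent network of [1], like every connected undirected network, then reaches consensus however rarely the agents transmit, provided that none stops. Under continuous communication this change only halves the two gains.

## VI. Conclusions and future work

For PD agents with $k_d^2\ge4k_p$ on fixed undirected graphs, the worst case over all network sizes, topologies and independent clocks is a pair of agents sampling together periodically. The same holds asymptotically for light damping. Positive semidefinite weights are exactly those for which all gains and all clocks give consensus, and they do so for identical stable negative imaginary agents of any order with unit static gain.

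Two questions remain open. The first is the exact value of $\tau_{\rm as}$ for $k_d^2<4k_p$. The second is the exact margin on a given non-bipartite graph whose weighted adjacency matrix has a negative eigenvalue, for which Theorems 7 and 8 give only lower bounds.
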